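# A Short Proof of Local Superlinear Convergence for Sparse Quasi-Newton Updates with Positive Definite Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yamashita (J Oper Res Soc China 2:39–56, 2014) proved that the matrix completion quasi-Newton (MCQN) method with Broyden's convex family converges locally and superlinearly. The setting is that of unit steps, a positive definite and Lipschitz continuous Hessian, and an initial point and matrix close to the solution and its inverse Hessian. We give a short, self-contained proof of this theorem. Both stages of the update are handled by one tangent inequality for a convex function, and no formula for the trace or determinant of the update is needed. In the same setting, the proof covers every bounded sequence of Broyden parameters and shows that the ratios of successive errors are square summable. A separate example shows that continuity of the Hessian alone is not enough.

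**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Broyden's family · Superlinear convergence

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth and has a sparse Hessian. Write $g_k=\nabla f(x_k)$. Given an estimate $H_k$ of the inverse Hessian, a quasi-Newton method with unit steps sets

$$x_{k+1}=x_k-H_kg_k. \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, Broyden's family of updates is

$$H_k^B=H_k-\frac{H_ky_ky_k^{\mathrm T}H_k}{y_k^{\mathrm T}H_ky_k}+\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}+\phi_kv_kv_k^{\mathrm T},\qquad
v_k=\sqrt{y_k^{\mathrm T}H_ky_k}\left(\frac{s_k}{s_k^{\mathrm T}y_k}-\frac{H_ky_k}{y_k^{\mathrm T}H_ky_k}\right). \tag{1.3}$$

Every member satisfies the secant equation $H_k^By_k=s_k$. The convex family, $\phi_k\in[0,1]$, runs from DFP ($\phi_k=0$) to BFGS ($\phi_k=1$).

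Let $F$ be a symmetric set of index pairs that contains the diagonal and outside which the Hessian vanishes. Let $S_+$ be the set of symmetric positive definite matrices. The MCQN update of Yamashita [14] has two stages:

(i) compute $H_k^B$ by (1.3);

(ii) take as $H_{k+1}$ the matrix in $S_+$ with

$$(H_{k+1})_{ij}=(H_k^B)_{ij}\ \text{ for }(i,j)\in F,\qquad (H_{k+1}^{-1})_{ij}=0\ \text{ for }(i,j)\notin F. \tag{1.4}$$

In [4], stage (ii) is posed as a minimization subject to (1.4). These constraints have only one solution, the maximum determinant completion (see Lemma 2.1), so the two descriptions agree. Chordality of $F$ makes this matrix cheap to compute, but our analysis does not use it. (Our $F$ is that of [4, (1.8)]. In [4, (1.6) and (2.1)], "$\in F$" should read "$\notin F$".)

For dense updates, local superlinear convergence goes back to Broyden, Dennis and Moré [2], and Stachurski [13] treated Broyden's family with a bounded parameter. Nonasymptotic rates for dense updates were found by Rodomanov and Nesterov [12] and by Jin and Mokhtari [7].

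For the MCQN update, Yamashita [14] proved local superlinear convergence in the DFP case, and Dai and Yamashita [4, Theorems 3.2 and 3.3] extended it to $\phi_k\in[0,1]$. Theirs is the only proof of this extension that we know. It rescales the variables, computes the trace and determinant of (1.3), and estimates twelve auxiliary scalars. It then separates the cases $\phi_k\leqslant\frac12$ and $\phi_k>\frac12$ and finishes with the Dennis–Moré criterion [5].

The proof below needs none of these steps. As in [4], we measure $H_k$ by the function of Byrd and Nocedal [3]. Instead of computing how this function changes, we bound the change by its tangent inequality *at the new matrix*. The linear term of that inequality vanishes in stage (ii) because of sparsity, and it is small in stage (i) because of the secant equation. Strong convexity then supplies the decrease. The argument needs only that $\phi_k$ be bounded. It therefore also covers the values $\phi_k>1$ that performed well in the experiments of [4], where no convergence proof was available for them.

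Several other ingredients are borrowed. That stage (ii) does not increase the Byrd–Nocedal function is [4, (2.9)], and Kanamori and Ohara [8] interpret this stage as a Bregman projection. Reading the rate off the next gradient follows [12]. A matrix potential plus a multiple of the error is also used as a decreasing quantity in [9], and square-summable secant errors appear in the BFGS analysis of [1]. Everything we need is proved here.

Sections 2 and 3 contain the whole convergence proof. Section 4, on which the proof does not depend, shows that the Lipschitz condition used in [4] cannot simply be omitted. Section 5 concludes.

## 2 Properties of the MCQN Update

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\langle A,X\rangle=\operatorname{tr}(AX)$ for symmetric $A$ and $X$. Fix a matrix $G_*\in S_+$ that vanishes outside $F$, put $H_*=G_*^{-1}$, and define

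$$\Psi(H)=\operatorname{tr}(G_*H)-\ln\det(G_*H)-n,\qquad H\in S_+. \tag{2.1}$$

This is the sum of $\lambda-1-\ln\lambda$ over the eigenvalues $\lambda$ of $G_*^{1/2}HG_*^{1/2}$. Hence $\Psi\geqslant0$, and $\Psi(H)\to0$ if and only if $H\to H_*$.

The gradient of $\Psi$ at $X$ is $G_*-X^{-1}$. Its second derivative in a symmetric direction $D$ is $\|X^{-1/2}DX^{-1/2}\|_{\mathrm F}^2\geqslant\|D\|_{\mathrm F}^2/\|X\|^2$. Taylor's theorem therefore gives the tangent inequality

$$\Psi(X)-\Psi(A)\leqslant\langle G_*-X^{-1},\,X-A\rangle-\frac{\|X-A\|_{\mathrm F}^2}{2\max\{\|A\|,\|X\|\}^2},\qquad A,X\in S_+. \tag{2.2}$$

We apply it first to stage (ii). The existence and uniqueness in the next lemma are classical [6].

**Lemma 2.1** *For each $A\in S_+$ there is exactly one $X\in S_+$ that agrees with $A$ on $F$ and whose inverse vanishes outside $F$. It satisfies $\Psi(X)\leqslant\Psi(A)$.*

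*Proof* The positive semidefinite matrices that agree with $A$ on $F$ have a fixed diagonal, so they form a compact convex set. The determinant attains its maximum on this set, and does so in $S_+$ because $\det A>0$. The conditions $(X^{-1})_{ij}=0$ for $(i,j)\notin F$ say that the strictly concave function $\ln\det$ is stationary in the free entries. They therefore hold at the maximizer and nowhere else in the set.

Now $G_*-X^{-1}$ vanishes outside $F$, while $X-A$ vanishes on $F$. So the inner product in (2.2) is zero, and $\Psi(X)\leqslant\Psi(A)$. □

We now apply (2.2) to stage (i), dropping the index $k$.

**Lemma 2.2** *Let $\Phi\geqslant0$. There are constants $\delta,c,C>0$, depending only on $G_*$ and $\Phi$, with the following property. Suppose that $H$ is symmetric, $s\neq0$, and*

$$|\phi|\leqslant\Phi,\qquad\|H-H_*\|\leqslant\delta,\qquad\varepsilon:=\frac{\|y-G_*s\|}{\|s\|}\leqslant\delta.$$

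*Then the update (1.3) is defined, $H$ and $H^B$ belong to $S_+$, and*

$$\Psi(H^B)\leqslant\Psi(H)-c\rho^2+C\varepsilon^2,\qquad\text{where }\ \rho:=\frac{\|s-Hy\|}{\|s\|}. \tag{2.3}$$

*Proof* Scaling $(s,y)$ changes nothing, so let $\|s\|=1$. We take $\delta$ small, and all implied constants depend only on $G_*$ and $\Phi$. Since $y=G_*s+O(\delta)$ and $H=H_*+O(\delta)$, the numbers $\|y\|$, $s^{\mathrm T}y$ and $y^{\mathrm T}Hy$ lie between two positive constants. The residual $r=s-Hy$ has norm $\rho=O(\delta)$.

Expand one copy of $vv^{\mathrm T}$ in (1.3), which cancels the term in $Hyy^{\mathrm T}H$, and substitute $Hy=s-r$. This gives

$$\Delta:=H^B-H=sz^{\mathrm T}+zs^{\mathrm T}+(\phi-1)vv^{\mathrm T}, \tag{2.4}$$

where

$$z=\frac{1}{s^{\mathrm T}y}\left(r-\frac{r^{\mathrm T}y}{2s^{\mathrm T}y}\,s\right),\qquad v=\frac{1}{\sqrt{y^{\mathrm T}Hy}}\left(r-\frac{r^{\mathrm T}y}{s^{\mathrm T}y}\,s\right).$$

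Both $z$ and $v$ are $O(\rho)$. Thus $H^B$, like $H$, equals $H_*+O(\delta)$ and is positive definite, and $W:=G_*-(H^B)^{-1}=O(\delta)$.

The secant equation $H^By=s$ can be read in two ways:

$$Ws=G_*s-y\qquad\text{and}\qquad\Delta y=r.$$

The first, together with (2.4), shows that

$$\langle W,\Delta\rangle=2z^{\mathrm T}(G_*s-y)+(\phi-1)v^{\mathrm T}Wv=O(\varepsilon\rho+\delta\rho^2).$$

The second shows that $\|\Delta\|_{\mathrm F}\geqslant\rho/\|y\|$. So (2.2), with $A=H$ and $X=H^B$, yields

$$\Psi(H^B)-\Psi(H)\leqslant C_1\varepsilon\rho+C_1\delta\rho^2-3c\rho^2$$

for some constants $c,C_1>0$ independent of $\delta$. Taking $\delta\leqslant c/C_1$ and using $C_1\varepsilon\rho\leqslant c\rho^2+C_1^2\varepsilon^2/(4c)$ proves (2.3). □

## 3 Local and Superlinear Convergence

We work under the following conditions.

**Assumption 3.1** The point $x_*$ solves (1.1), and $\mathcal B$ is a closed ball of radius $b>0$ centered at $x_*$.

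(i) The function $f$ is twice continuously differentiable on $\mathcal B$. The matrix $G_*=\nabla^2f(x_*)$ is positive definite and vanishes outside $F$.

(ii) There is $L>0$ such that $\|\nabla^2f(x)-G_*\|\leqslant L\|x-x_*\|$ for all $x\in\mathcal B$.

These conditions follow from those used in [4], namely the sparsity condition, Assumption 3.1 and inequality (3.3) of that paper.

Integrating the Hessian along a segment gives, for $x,x'\in\mathcal B$,

$$\|\nabla f(x')-\nabla f(x)-G_*(x'-x)\|\leqslant L\max\{\|x-x_*\|,\|x'-x_*\|\}\,\|x'-x\|. \tag{3.1}$$

We shrink $\mathcal B$ so that $2Lb\|H_*\|\leqslant1$. Then (3.1) also gives

$$\|x'-x\|\leqslant2\|H_*\|\,\|\nabla f(x')-\nabla f(x)\|. \tag{3.2}$$

Fix $\Phi\geqslant0$, and take $\delta,c,C$ from Lemma 2.2. Let $\varepsilon_k$ and $\rho_k$ be the quantities of that lemma at iteration $k$, and put

$$e_k=x_k-x_*,\qquad V_k=\Psi(H_k)+2CL^2\|e_k\|^2.$$

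If some $x_k$ equals $x_*$, the method stops, and the statements below refer to the steps performed. The case $\phi_k\in[0,1]$ of the next two theorems contains Theorems 3.2 and 3.3 of [4].

**Theorem 3.2** *Let Assumption 3.1 hold, and let the method (1.2)–(1.4) use any parameters with $|\phi_k|\leqslant\Phi$. For each $\alpha\in(0,1)$ there is $\tau>0$, independent of the choice of these parameters, such that the following holds. If $H_0$ is symmetric and*

$$\|x_0-x_*\|\leqslant\tau,\qquad\|H_0-H_*\|\leqslant\tau, \tag{3.3}$$

*then the method is well defined and, for all $k$,*

$$\|e_{k+1}\|\leqslant\alpha\|e_k\|,\qquad V_{k+1}\leqslant V_k-c\rho_k^2. \tag{3.4}$$

*Proof* We may assume $\alpha\leqslant\frac12$. For $x_k\in\mathcal B$, (3.1) gives $\|g_k-G_*e_k\|\leqslant L\|e_k\|^2$, so by (1.2),

$$\|e_{k+1}\|\leqslant\big(\|H_k-H_*\|\,\|G_*\|+L\|H_k\|\,\|e_k\|\big)\|e_k\|.$$

A small value of $V_k$ forces $(x_k,H_k)$ to be close to $(x_*,H_*)$. Hence there is $\eta>0$, independent of $k$, such that $H_k\in S_+$ and $V_k\leqslant\eta$ imply

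$$x_k\in\mathcal B,\qquad\|H_k-H_*\|\leqslant\delta,\qquad L\|e_k\|\leqslant\delta,\qquad\|e_{k+1}\|\leqslant\alpha\|e_k\|.$$

In that case $s_k\neq0$, and (3.1) gives $\varepsilon_k\leqslant L\|e_k\|\leqslant\delta$. By Lemmas 2.2 and 2.1, the matrix $H_{k+1}\in S_+$ exists and

$$V_{k+1}\leqslant\Psi(H_k)-c\rho_k^2+CL^2\|e_k\|^2+\tfrac12CL^2\|e_k\|^2\leqslant V_k-c\rho_k^2.$$

In particular, $V_{k+1}\leqslant\eta$. Choose $\tau$ so that (3.3) implies $H_0\in S_+$ and $V_0\leqslant\eta$. The theorem follows by induction. □

Superlinear convergence follows by summing (3.4).

**Theorem 3.3** *Let Assumption 3.1 hold, and let the method (1.2)–(1.4) use any parameters with $|\phi_k|\leqslant\Phi$. There are $\tau,\Gamma>0$, independent of the choice of these parameters, such that (3.3), with $H_0$ symmetric, implies*

$$\sum_{k\geqslant0}\left(\frac{\|e_{k+1}\|^2}{\|e_k\|^2}+\frac{\|(H_k-H_*)y_k\|^2}{\|y_k\|^2}\right)\leqslant\Gamma\big(\|e_0\|^2+\|H_0-H_*\|^2\big). \tag{3.5}$$

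*In particular, unless the method stops at $x_*$, we have $\|(H_k-H_*)y_k\|/\|y_k\|\to0$, and $x_k$ converges to $x_*$ Q-superlinearly.*

*Proof* Apply Theorem 3.2 with $\alpha=\frac12$. Then

$$\sum_k\rho_k^2\leqslant\frac{V_0}{c},\qquad\sum_k\varepsilon_k^2\leqslant L^2\sum_k\|e_k\|^2\leqslant\frac43L^2\|e_0\|^2.$$

Since $\Psi$ and its gradient vanish at $H_*$, we have $V_0=O(\|e_0\|^2+\|H_0-H_*\|^2)$. It remains to show that both ratios in (3.5) are $O(\rho_k+\varepsilon_k)$.

By (1.2), $H_kg_{k+1}=H_ky_k-s_k$, and $H_k^{-1}$ is bounded because $\Psi(H_k)\leqslant\eta$. Together with (3.2) and $\|s_k\|\leqslant\frac32\|e_k\|$, this gives

$$\|e_{k+1}\|=O(\|g_{k+1}\|)=O(\rho_k\|s_k\|)=O(\rho_k\|e_k\|).$$

Finally, $\|s_k\|=O(\|y_k\|)$ by (3.2), so

$$(H_k-H_*)y_k=(H_ky_k-s_k)+H_*(G_*s_k-y_k)=O\big((\rho_k+\varepsilon_k)\|y_k\|\big).\qquad\square$$

Applying the inequality of arithmetic and geometric means to (3.5) also gives $\|e_k\|\leqslant(2\Gamma\tau^2/k)^{k/2}\|e_0\|$ for $k\geqslant1$. This is the form of rate known for dense updates [7, 12].

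## 4 The Role of the Lipschitz Condition

In [4], Lipschitz continuity of the Hessian is used throughout the analysis, but it is presented as a consequence of $f\in C^2$. That implication does not hold. The next result shows that the condition has to be read as a hypothesis, since the theorem is false for general $C^2$ functions. Prescribing the iterates and then interpolating them by bump functions is a known technique, for which we follow [10, 11].

**Proposition 4.1** *Let $n=2$, let $F$ contain all pairs, and let $\phi_k\equiv\phi\in[0,1]$. There is $f\in C^2(\mathbb R^2)$ with $\nabla f(0)=0$, $\nabla^2f(0)=I$ and $\|\nabla^2f(x)-I\|\leqslant\frac12$ for all $x$, which has the following property. For every $\tau>0$, some $x_0$ and $H_0\in S_+$ with $\|x_0\|\leqslant\tau$ and $\|H_0-I\|\leqslant\tau$ generate a sequence $x_k\to0$ with $\limsup\|x_{k+1}\|/\|x_k\|\geqslant\frac1{10}$.*

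*Proof* Here $H_{k+1}=H_k^B$. We first prescribe nonzero vectors $g_k$. Starting from $H_0=I$, they determine $s_k=-H_kg_k$, $y_k=g_{k+1}-g_k$ and $H_{k+1}$. Call $d_k=\|s_k-y_k\|/\|y_k\|$ the *defect* of step $k$. All defects will be less than $1$, so that $s_k^{\mathrm T}y_k>0$ and $H_k\in S_+$. We shall arrange that

$$\frac{\|g_{k+1}\|}{\|g_k\|}\leqslant\frac15,\qquad d_k\to0,\qquad\limsup\frac{\|g_{k+1}\|}{\|g_k\|}\geqslant\frac1{10},\qquad\liminf\|H_k-I\|=0. \tag{4.1}$$

*Step 1: Moves.* Suppose that $g_k$ is parallel to a unit vector $p$ and that $g_{k+1}=\theta g_k$ with $0<|\theta|\leqslant\frac15$. Then $v_k=0$, and

$$H_{k+1}=H_k+\frac{\theta}{1-\theta}\,\frac{H_kpp^{\mathrm T}H_k}{p^{\mathrm T}H_kp},\qquad d_k=\|H_{k+1}p-p\|.$$

Call this the *move* $(p,\theta)$. If $H_kp=(1+\mu)p$ with $0<|\mu|\leqslant\frac15$, the move $(p,-\mu)$ gives $H_{k+1}=H_k-\mu pp^{\mathrm T}$. It *resets* this eigenvalue to $1$ and has defect zero.

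Let $0<\omega\leqslant\frac1{100}$ and $\|H-I\|\leqslant\omega$. We claim that some finite list of moves leads from $H$ to $I$, has all defects at most $2\omega$, and contains a move with $|\theta|\geqslant\frac1{10}$.

At most two resets lead from $H$ to $I$. Now suppose that we have reached $I+\lambda uu^{\mathrm T}$ with $\|u\|=1$ and $0\leqslant\lambda<\frac1{10}$. Make the move $(p,\omega)$, where $p$ is a unit vector with $p^{\mathrm T}u=\omega$. Its defect is $\omega\|p+\lambda u\|/(1-\omega)\leqslant2\omega$. It adds a positive semidefinite matrix of norm at most $2\omega$, whose quadratic form at $u$ is at least $\omega^3$. The smaller eigenvalue is therefore in $[1,1+2\omega]$. Reset it if it differs from $1$. The resulting matrix has the same form as before, with $\lambda$ increased by an amount in $[\omega^3,2\omega]$. After finitely many repetitions, $\frac1{10}\leqslant\lambda\leqslant\frac15$. One more reset, with $\theta=-\lambda$, returns to $I$ and proves the claim.

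*Step 2: Joining the moves.* Denote the list by $(p_1,\theta_1),\dots,(p_m,\theta_m)$. From the matrix $H$ and any current vector $g\ne0$, continue with the vectors

$$\sigma p_1,\ \ \sigma\theta_1p_1,\ \ \sigma^2p_2,\ \ \sigma^2\theta_2p_2,\ \ \dots,\ \ \sigma^mp_m,\ \ \sigma^m\theta_mp_m,$$

where $\sigma>0$ is small. The steps alternate between connecting steps and moves.

The update and the defect are continuous in $(H_k,g_k,g_{k+1})$ and are unchanged when $(g_k,g_{k+1})$ is scaled. At $g_{k+1}=0$ they equal $H_k$ and $\|H_kg_k-g_k\|/\|g_k\|$. Hence, as $\sigma\to0$, the matrices tend to those of Step 1. The defect of the first connecting step has a limit of at most $\omega$, and that of each later one tends to the defect of the preceding move.

So for small $\sigma$, all ratios $\|g_{k+1}\|/\|g_k\|$ are at most $\frac15$, all defects are at most $3\omega$, and the final matrix is as close to $I$ as we wish. Carry out this construction successively with $\omega_j=1/(100j)$, $j=1,2,\dots$, ending the $j$th stage within $\omega_{j+1}$ of $I$. This gives (4.1).

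*Step 3: The function.* Put $x_k=-\sum_{j\geqslant k}s_j$, so that (1.2) holds. Since $g_k=-\sum_{j\geqslant k}y_j$, (4.1) gives

$$a_k:=g_k-x_k=\sum_{j\geqslant k}(s_j-y_j)=o(\|g_k\|).$$

Consequently $\|x_k\|/\|g_k\|\to1$. After discarding finitely many indices, we have $0<\|x_{k+1}\|\leqslant\frac14\|x_k\|$, and $\sup_k\|a_k\|/\|x_k\|$ is as small as we wish. Let $\chi$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $\frac12$. Define

$$f(x)=\frac12\|x\|^2+\sum_k\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)a_k^{\mathrm T}(x-x_k).$$

The terms of the sum have disjoint supports that avoid the origin. For $i=0,1,2$, the derivatives of order $i$ of the $k$th term are $O(\|a_k\|\,\|x_k\|^{1-i})$, which tends to zero. So the series converges in $C^2$, the function $f$ has the stated derivative properties, and $\nabla f(x_k)=g_k$.

Started at any $(x_k,H_k)$, the method reproduces the rest of the sequence. By (4.1), such a pair can be chosen arbitrarily close to $(0,I)$, and the error ratios have limit superior at least $\frac1{10}$. □

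## 5 Conclusions and Discussions

Under Assumption 3.1, the local and superlinear convergence of the unit-step MCQN method follows from two applications of the tangent inequality (2.2) and one induction. The completion enters only through $\Psi(H_{k+1})\leqslant\Psi(H_k^B)$. Theorems 3.2 and 3.3 therefore hold for any other second stage that maps into $S_+$ and has this property.

The results apply to every fixed parameter tested in [4] and to the dynamic rules (I) and (II) of that paper, which keep $\phi_k$ in a bounded interval. They are local, however, and the radius $\tau$ depends on the bound $\Phi$. They do not address unbounded parameters or global convergence with a line search.
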